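# Phase coexistence created by the Euler approximation of a diffusion dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Euler approximation of a diffusion dynamics forgets its initial image, uniformly in the size of the image, whenever the diffusion does. The answer is negative. We construct a smooth nearest-neighbour energy on $\mathbb Z^2$, with spins on a circle and a small data parameter $\theta$, whose Gibbs field is unique and whose diffusion dynamics is exponentially ergodic at every noise level $\sigma$. Yet for every sufficiently small step $\delta$ the Euler approximation has at least two invariant measures, provided that $\sigma\le\kappa\delta/\sqrt{\ln(1/\delta)}$ and $|\theta|\le\kappa\delta^2$, where $\kappa>0$ is a constant. For these parameters its mixing time on the $L\times L$ torus is at least exponential in $L$. For $\theta=0$ there are arbitrarily slow double annealing schedules under which the chain on $\mathbb Z^2$ never forgets its initial image. The proof shows that the discretization error makes the pixels follow Toom's rule.

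## 1 Introduction. Ergodicity of restoration algorithms on large images.

In Bayesian image restoration one looks for a low energy configuration of a Gibbs field [1]. Stochastic algorithms are attractive for this task because their output should not depend on the starting image. Descombes and Zhizhina [2] proposed to use time discretizations of the diffusion dynamics with a double annealing, in which the noise level $\sigma_n$ and the step $\delta_n$ both tend to zero. Their Theorem 3 and the remark following it state that the Euler scheme is ergodic if
$$\sigma_n\sqrt{\delta_n}\ge c/\sqrt{\ln n},\tag{1}$$
where $c$ depends only on the range of grey levels.

The estimate behind (1) is made for a single pixel, and the number of pixels does not enter it. Such uniformity would be valuable, since the images in [2] have many more pixels than the algorithms have iterations. However, a single pixel is not a Markov chain, and uniformity cannot be expected when the Gibbs field has several phases. This suggests the following question. *Suppose that the Gibbs field has no phase transition at any temperature, and that the diffusion forgets its initial state even on the infinite lattice. Does the Euler scheme with small $\sigma$ and $\delta$ do the same?*

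We show that it need not. For one fixed energy with these properties, the Euler scheme has two stable phases at every small step, once $\sigma$ is smaller than $\delta$ by a logarithmic factor. Both phases survive a data term of order $\delta^2$ that favours one of them. The energy is designed for this purpose and is not the edge-preserving energy of [2].

Earlier results concern other regimes. In fixed dimension, convergence of annealing is known for the diffusion [3] and for its discretizations [4, 5]. The classical examples in which the Euler scheme loses ergodicity [6, 7] rest on escape to infinity, which cannot occur with compact spins. The closest positive results are those of Chen, Cheng, Niles-Weed and Weare [8] and of Lacker and Zhou [9]. For sparse interactions they bound the bias of low-dimensional marginals, with at most a logarithmic dependence on the dimension. They require a step bounded in terms of the convexity or logarithmic Sobolev constant, which is a severe restriction for a double well at low temperature. It is also known that a discrete time chain with small noise has its own effective energy [10, 11]. Here that effect, of order $\delta^2$ at each pixel, produces a phase transition which the target field does not have.

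The mechanism is the north-east-centre majority rule of Toom [12]. Bennett and Grinstein [13] stressed that its phases coexist on an open set of parameters, and Gray [14] treated continuous time. Zhuang, Machado, Yao and Zaletel [15] simulate this rule by Langevin dynamics with a periodically driven potential, and check the necessary error bounds numerically. In our model there is no drive, and we prove the error bounds. The combinatorial part of our proof is a version of Toom's argument as developed in [16, 17].

Section 2 describes the model, and section 3 treats its Gibbs field and diffusion. The main theorem is stated in section 4. Section 5 contains estimates for one pixel, section 6 derives the majority rule from them, and section 7 completes the proof.

## 2 A model with two preferred grey levels

As in [2], the grey level space is made periodic: $S=\mathbb R/2\pi\mathbb Z$. The lattice $\Lambda$ is $\mathbb Z^2$ or the torus $(\mathbb Z/L\mathbb Z)^2$, $L\ge4$, with unit vectors $e_1,e_2$. Put
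$$V(x)=\sin^2x,\qquad Z=\{x:\ 3/4\le V(x)\le7/8\}.$$
The two wells of $V$ are $W^+=(-\pi/2,\pi/2)$ and $W^-=W^++\pi$. The set $Z$ lies high on their slopes.

Fix even functions $\psi,g\in C^\infty(S)$ which change sign under $x\mapsto x+\pi$. On $[0,\pi/2]$ we require that both take values in $[0,1]$, and that

1) $\psi$ vanishes outside $Z$, but not identically;

2) $g=1$ where $V\le3/4$, and $g=0$ where $V\ge7/8$.

The energy is
$$H(X,\theta)=\sum_{i\in\Lambda}\big[V(X_i)-\theta g(X_i)-\varepsilon\psi(X_i)G_i\big],\qquad G_i=g(X_{i+e_1})+g(X_{i+e_2}).\tag{2}$$
Here $\varepsilon>0$ is a small constant, fixed throughout, and $\theta\in[-\varepsilon,\varepsilon]$ represents spatially constant data. Thus the eastern and northern neighbours change the shape of the slopes seen by a pixel, while leaving the bottoms and the tops in place.

With $J_i=\psi(X_{i-e_1})+\psi(X_{i-e_2})$ we have
$$\partial_iH=V'(X_i)-\varepsilon G_i\psi'(X_i)-(\theta+\varepsilon J_i)g'(X_i).\tag{3}$$
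The functions $\psi'$ and $g'$ vanish outside $Z$, and $V'\ne0$ on $Z$. We take $\varepsilon\le1/32$ so small that $\varepsilon(2|\psi'|+3|g'|)\le|V'|/8$. Then
$$\partial_iH=(1+t_i)V'(X_i),\qquad |t_i|\le1/8.\tag{4}$$

For $\theta>0$ every summand in (2) is at least $-\theta$, with equality exactly when $X_i=0$. In this case $X\equiv0$ is the unique minimizer on every torus.

## 3 The Gibbs field and the diffusion dynamics

We write $\beta=2/\sigma^2$. The diffusion dynamics associated with the weight $e^{-\beta H}$ is
$$dX_i=-\partial_iH(X,\theta)\,dt+\sigma\,dB_i,\tag{5}$$
where the $B_i$ are independent Wiener processes.

**Theorem 1.** *Let $\varepsilon$ be sufficiently small. For every $\sigma>0$ and $|\theta|\le\varepsilon$ the energy (2) has a unique Gibbs measure $\mu_\sigma$ on $\mathbb Z^2$. The finite volume Gibbs measures satisfy a logarithmic Sobolev inequality, uniformly in the volume and the boundary condition. There is $c_\sigma>0$ such that for every smooth local function $F$*
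$$\sup_{X(0)}\big|\mathrm EF(X(t))-\mu_\sigma(F)\big|\le C_{F,\sigma}\,e^{-c_\sigma t}.\tag{6}$$
*If $\theta>0$, then $\mu_\sigma(X_i\in W^+)\to1$ as $\sigma\to0$.*

*Proof.* We check Dobrushin's condition [18] for a weighted discrete metric of the kind used in [19]:
$$\rho(x,y)=\mathbf 1_{x\ne y}\,(\omega(x)+\omega(y)),\qquad \omega=1+20\cdot\mathbf 1_Z .$$
Under the maximal coupling of two laws $\nu,\nu'$, the mean of $\rho$ equals $\int\omega\,d|\nu-\nu'|$.

The conditional law $\nu$ of $X_i$ has density proportional to
$$\exp\{-\beta[V-\varepsilon G_i\psi-(\theta+\varepsilon J_i)g]\}.$$
The bracket is at least $3/4-5\varepsilon$ on $Z$ and at most $1/4+3\varepsilon$ on $\{V\le1/4\}$. Hence $\nu(Z)\le Ce^{-\beta/4}$ with an absolute constant $C$.

Let $\nu'$ be the conditional law after one neighbour is changed. A change at $i+e_1$ or $i+e_2$ alters the unnormalized density only on $Z$, so that $\int\omega\,d|\nu-\nu'|\le C'e^{-\beta/4}$. A change at $i-e_1$ or $i-e_2$ has no effect unless the old or the new value lies in $Z$. In that case the $\rho$-size of the change is at least $22$, while $\int\omega\,d|\nu-\nu'|\le2+40Ce^{-\beta/4}$.

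Thus all four Dobrushin coefficients are at most $1/5$ when $\beta$ exceeds an absolute constant $\beta_0$. For $\beta\le\beta_0$ they are $O(\varepsilon)$, and so again at most $1/5$ if $\varepsilon$ is small.

Dobrushin's theorem gives uniqueness. It also shows that in any finite volume two Gibbs measures whose boundary conditions differ at one site $j$ can be coupled with $\mathrm P(X_i\ne X_i')\le C(4/5)^{|i-j|}$. This yields the mixing condition of Dobrushin and Shlosman [20]. Stroock and Zegarliński [21] proved that, for smooth translation invariant potentials of finite range with spins in a compact connected manifold, this condition implies the uniform logarithmic Sobolev inequality and (6).

Finally, $\mu_\sigma(J_i\ne0)\le2Ce^{-\beta/4}$. If $J_i=0$ and $\theta>0$, the bracket is positive outside $W^+$ and equals $V-\theta$ near $0$. This gives the last claim. $\square$

## 4 The Euler approximation

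The Euler approximation of (5) is the Markov chain
$$X_i(n+1)=X_i(n)-\delta_n\,\partial_iH(X(n),\theta)+\sigma_n\sqrt{\delta_n}\,\xi_i(n),\tag{7}$$
with independent standard normal variables $\xi_i(n)$. Given constants $\kappa,\delta_0>0$, consider the region
$$0<\delta\le\delta_0,\qquad 0<\sigma\le\frac{\kappa\delta}{\sqrt{\ln(1/\delta)}},\qquad|\theta|\le\kappa\delta^2.\tag{8}$$
We call a schedule *admissible* if it consists of stages with the following properties. On each stage $(\sigma,\delta)$ is constant and satisfies (8). Each stage lasts at least $e^{2/\sigma^2}$ iterations. From one stage to the next, $\delta$ decreases by a factor of at most $2$. In particular, constant parameters satisfying (8) are admissible.

**Theorem 2.** *For every sufficiently small $\varepsilon$ there are $\kappa,\delta_0,c_0>0$ with the following property. For every admissible schedule,*
$$q:=\exp\{-c_0\inf_n\delta_n^2/\sigma_n^2\}\le1/10,$$
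*and the chain (7) on $\mathbb Z^2$ satisfies, for all $i$ and $n$,*
$$\mathrm P\big(X_i(n)\notin W^+\mid X(0)\equiv0\big)\le q,\qquad \mathrm P\big(X_i(n)\notin W^-\mid X(0)\equiv\pi\big)\le q.\tag{9}$$
*On the torus of side $L$, the same holds with $q+nL^2e^{-L}$ in place of $q$.*

**Corollary.**

1) *For constant parameters satisfying (8), the chain on $\mathbb Z^2$ has at least two invariant measures. Its total variation mixing time on the torus is at least $e^L/(10L^2)$.*

2) *Let $\theta=0$ and let $a_n\to0$ be any sequence. There is a schedule with $\sigma_n\downarrow0$, $\delta_n\downarrow0$ and $\sigma_n\sqrt{\delta_n}\ge a_n$ for large $n$, under which (9) holds on $\mathbb Z^2$.*

3) *Let $\delta\le\delta_0$ be fixed and $0<\theta\le\kappa\delta^2$. Under every admissible cooling of the chain on $\mathbb Z^2$ started from $X\equiv\pi$, each pixel is at each time in $W^-$ with probability at least $9/10$, although the optimal image is $X\equiv0$.*

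*Proof.* The chain is Feller on a compact space, so limit points of its time averages are invariant. Their one-site marginals have densities, so the bounds (9) pass to the limit and distinguish two such measures. On the torus the laws obtained from the two initial images are at total variation distance at least $3/5$ for $n\le e^L/(10L^2)$. This proves 1).

For 2), take $\delta=2^{-r}\delta_1$ and $\sigma=\delta^2$ on stage $r$, with $\delta_1$ small, and make the stages sufficiently long. Claim 3) is contained in (9). $\square$

**Remark.** By 2), neither (1) nor any slower rate of decay guarantees a loss of memory uniform in the volume. This does not contradict ergodicity in a fixed finite volume.

## 5 Estimates for a single pixel

In sections 5 and 6 the parameters are constant and satisfy (8). The constants $C,c>0$, and those in $O(\cdot)$, depend only on $\psi,g,\varepsilon$ and **not on $\kappa$**. We choose $\kappa\le1/100$ small, and then $\delta_0\le\kappa$ small depending on $\kappa$. Put
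$$\eta=\kappa\delta^2,\qquad\gamma=\beta\eta,\qquad n_0=\lceil3\beta/\delta\rceil .$$
By (8), $\gamma\ge2\kappa^{-1}\ln(1/\delta)$, so $\gamma$ is as large as we please. Since $\beta=(\gamma/\kappa)\delta^{-2}$, we have
$$\delta^{-2}\le\beta\le e^{2\kappa\gamma},\qquad n_0\le\beta^2.\tag{10}$$
Thus powers of $\beta$ and $1/\delta$ can be absorbed in a factor $e^{C\gamma}$. We also set
$$A^\pm=W^\pm\cap\{V\le\eta\},\qquad M=W^+\cap\{\eta<V<1-\eta\}.$$

### 5.1 A pixel in an arbitrary environment

A *controlled pixel* is an adapted process
$$x(n+1)=x(n)-\delta(1+t_n)V'(x(n))+\zeta_n .$$
The control $t_n\in[-1/8,1/8]$ may depend on the whole past $\mathcal F_n$, and $\zeta_n\sim\mathcal N(0,\sigma^2\delta)$ is independent of $\mathcal F_n$. By (4), every coordinate of (7) is a controlled pixel.

**Lemma 1.** *For every control:*

(a) *for any $x(0)$, any $v$ and $n\ge n_0$, $\ \mathrm P(V(x(n))\ge v)\le Ce^{-3\beta v/4}$;*

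(b) *if $V(x(0))\le\eta$, then $\mathrm P(V(x(n))\ge3/4)\le e^{-\beta/2}$ for all $n$;*

(c) $\mathrm P(x(0),\dots,x(n_0)\in M)\le e^{-2\beta}$.

*Proof.* Let $F=e^{3\beta V/4}$ and $z=x-\delta(1+t)V'(x)$. Since $|V''|\le2$,
$$V(z)\le V(x)-\delta(7/8-2\delta)V'(x)^2,\qquad V'(z)=V'(x)(1+O(\delta)).$$
Write $V(z+\zeta)=V(z)+V'(z)\zeta+b$. Then $|b|\le\zeta^2$ and $b=V''(z)\zeta^2/2+O(|\zeta|^3)$. Note that $\beta\zeta^2=2\delta\xi^2$ with $\xi$ standard normal. Hölder's inequality with exponents $13/12$ and $13$ gives
$$\mathrm EF(z+\zeta)\le F(z)\exp\Big\{\tfrac34\cdot\tfrac{13}{16}\beta\delta V'(z)^2+\tfrac34\delta V''(x)+o(\delta)\Big\}.$$
Using $V'^2=4V(1-V)$ and $V''=2-4V$, we obtain, with $V=V(x)$,
$$\mathrm EF(z+\zeta)\le F(x)\exp\big\{\delta\,[\,2-3V-\beta V(1-V)/8\,]\big\}.\tag{11}$$

The square bracket is at most $-1/4$ unless $\beta V\le72$. Hence the right side of (11) is at most $e^{-\delta/4}F(x)+C\delta$, and
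$$\mathrm EF(x(n))\le e^{-\delta n/4}F(x(0))+C.$$
Markov's inequality gives (a) and (b). On $M$ the bracket is at most $-\gamma/20$. Since $1\le F\le e^{3\beta/4}$, the probability in (c) is at most $\exp\{3\beta/4-n_0\delta\gamma/20\}\le e^{-2\beta}$. $\square$

Bounds that hold for every control can be multiplied. By a *controlled system* we mean a finite family of coordinates obeying $Y(n+1)=b(Y(n),t_n)+\zeta_n$. Here $b$ is continuous, $t_n$ is an $\mathcal F_n$-measurable point of a cube, and the coordinates of $\zeta_n$ are independent Gaussian variables as above.

**Lemma 2.** *Let $Y^1,\dots,Y^r$ be controlled systems driven by independent noises, with controls that may depend on their common past. Suppose that a Borel event $E_a$, determined by $Y^a(0),\dots,Y^a(N)$, has probability at most $p_a$ for every initial state and every control. Then $\mathrm P(\bigcap_aE_a\mid\mathcal F_0)\le\prod_ap_a$.*

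*Proof.* Define functions of the path by $v_N^a=\mathbf 1_{E_a}$ and
$$v_n^a(y_0,\dots,y_n)=\sup_t\mathrm E\,v_{n+1}^a\big(y_0,\dots,y_n,b_a(y_n,t)+\zeta\big).$$
The expectation is continuous in $t$ because $\zeta$ is Gaussian, so the supremum may be taken over a countable set. Therefore $v^a_n$ is Borel, nearly optimal Borel controls exist, and $v_0^a\le p_a$. Given $\mathcal F_n$, the next states of the systems are independent. Hence $\prod_av_n^a$ is a supermartingale. $\square$

### 5.2 The barrier seen by the Euler scheme

While its four neighbours stay in fixed components of $\{V<3/4\}$, a pixel follows, by (3), an autonomous chain
$$Y(n+1)=Y(n)-\delta f'(Y(n))+\zeta_n,\qquad f=V+a\psi+bg,\quad|a|\le2\varepsilon,\ |b|\le\eta.\tag{12}$$
We lift this chain to $\mathbb R$, regarding $A^+$ and $M$ as subsets of $(-\pi/2,\pi/2)$. Define
$$D(a)=\frac16\int_0^{\pi/2}(V'+a\psi')(V''+a\psi'')^2dx>0,\qquad h(a)=1-\delta^2D(a).$$
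Integration by parts gives
$$D'(0)=-\frac16\int_0^{\pi/2}\psi'\,(V''^2+2V'V''')\,dx=-4\int_0^{\pi/2}\psi(x)\sin4x\,dx>0,$$
because $\sin4x<0$ on $[\pi/3,\pi/2)$. We take $\varepsilon$ so small that $D$ is strictly increasing on $[-2\varepsilon,2\varepsilon]$. The next lemma shows that $h(a)$ is the effective height of the barrier.

**Lemma 3.** *Let $Y(0)\in A^+$.*

(a) *For every $l\ge1$,*
$$\mathrm P\big(Y(1),\dots,Y(l-1)\in M,\ Y(l)\notin A^+\cup M\big)\le e^{-\beta h(a)+C\gamma}.$$

(b) *Let four controlled pixels, with their own independent noises, start in $\{V\le\eta\}$. There is $l\le n_0$ such that, with probability at least $e^{-\beta h(a)-C\gamma}$, we have $Y(l)\in A^-$ modulo $2\pi$ and the four pixels stay in $\{V<3/4\}$ up to time $l$.*

*Proof.* The transition density of (12) is
$$p(x,y)=(2\pi\sigma^2\delta)^{-1/2}e^{-\beta I(x,y)},\qquad I(x,y)=\frac{(y-x+\delta f'(x))^2}{4\delta}.$$
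Put $\tilde f=f-\delta f'^2/4$ and $\Delta=y-x$. Expanding the squares gives an identity familiar from the Metropolis correction of the scheme [6]:
$$I(x,y)-I(y,x)=\tilde f(y)-\tilde f(x)+R(x,y).\tag{13}$$
Here $R$ is the error of the trapezoid rule,
$$R(x,y)=\tfrac\Delta2\big(f'(x)+f'(y)\big)-f(y)+f(x)=\tfrac1{12}\Delta^3f'''(y)+O(\Delta^4).\tag{14}$$
Let $w(x)=\frac1{12}\int_0^xf'^2f'''$. Integration by parts gives $w(\pi/2)=-D(a)+O(\eta)$.

*Proof of* (a). Put $u=w-\kappa V$ and $U=\tilde f-f(0)+\delta^2u$. The function $U$ is even, and
$$U(0)=U'(0)=U'(\pi/2)=0,\qquad|U''|\le C,\qquad U(\pi/2)=h(a)+O(\eta).$$
We first show that
$$\int_{\mathbb R}e^{-\beta U(x)}p(x,y)\,dx\le e^{-\beta U(y)},\qquad y\in M.\tag{15}$$
By (13), the ratio of the two sides is $\mathrm E\,e^{\beta\Gamma(\Delta_0+\zeta)}$, where $\Delta_0=\delta f'(y)$ and
$$\Gamma(\Delta)=-R(y-\Delta,y)+\delta^2\big(u(y)-u(y-\Delta)\big).$$
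Write $\varphi=|f'(y)|$. In $\Gamma(\Delta_0)$ the contribution of $w$ cancels the cubic term of (14). Moreover, $\partial_\Delta^2R(y-\Delta,y)=\Delta f'''(y-\Delta)/2$. Consequently
$$\Gamma(\Delta_0)=-\kappa\delta^3f'(y)V'(y)+O(\delta^4\varphi^2),\qquad\Gamma'(\Delta_0)=O(\delta^2\varphi),\qquad\Gamma''(\Delta_0)=O(\delta\varphi+\delta^2).$$

Let $r=\Gamma(\Delta_0+\zeta)-\Gamma(\Delta_0)-\Gamma'(\Delta_0)\zeta$. Taylor's formula and the at most linear growth of $\Gamma$ give, for all $\zeta$,
$$r=\tfrac12\Gamma''(\Delta_0)\zeta^2+\tfrac16\Gamma'''(\Delta_0)\zeta^3+O(\zeta^4),\qquad|r|\le C\min\{\zeta^2,\ \delta\zeta^2+|\zeta|^3\}.$$
Since $\mathrm E\zeta^3=0$, $\beta\zeta^2=2\delta\xi^2$ and $\sigma\le\delta$, it follows that
$$\beta\,\mathrm Er=O(\delta^2\varphi+\delta^3),\qquad\mathrm E\big[(\beta r)^2e^{2\beta|r|}\big]=O(\delta^4).$$
Hence $\mathrm Ee^{2\beta r}\le\exp\{C(\delta^2\varphi+\delta^3)\}$. Now use the Cauchy–Schwarz inequality and $f'V'\ge\frac89f'^2$:
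$$\ln\mathrm Ee^{\beta\Gamma(\Delta_0+\zeta)}\le\beta\Gamma(\Delta_0)+2\beta\delta\,\Gamma'(\Delta_0)^2+C(\delta^2\varphi+\delta^3)\le-\tfrac12\gamma\delta\varphi^2+C(\delta^2\varphi+\delta^3).$$
On $M$ we have $\varphi^2\ge\kappa\delta^2$, so $\delta^2\varphi+\delta^3\le2\delta\varphi^2/\kappa$. Since $\kappa\gamma$ is large, (15) follows.

Next we treat the first and last steps. For $x\in A^+\cup M$ we have $|x-\delta f'(x)|\le|x|$. If $x\in A^+$, then for every $y$
$$U(y)\le Cy^2\le C'\eta+I(x,y).$$
So the density of $Y(1)$ is at most $e^{C\gamma-\beta U}$. By (15), the same bound holds on $M$ at all later times for the chain killed on leaving $M$.

If $x\in A^+\cup M$ and $y\notin A^+\cup M$, then $|y|\ge\pi/2-C\sqrt\eta$. Therefore
$$U(\pi/2)-U(x)\le C(\pi/2-|x|)^2\le C'\eta+I(x,y).$$
By the Gaussian tail bound, the probability of leaving $A^+\cup M$ from $x$ in one step is at most $e^{-\beta h(a)+\beta U(x)+C\gamma}$. This proves (a) for $l=1$, since $U\le C\eta$ on $A^+$. For $l\ge2$, integrate this bound over $M$ against the density at time $l-1$.

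*Proof of* (b). By symmetry assume that $z_0=Y(0)\ge0$. Define an increasing sequence by
$$z_{n+1}-z_n=\begin{cases}\delta f'(z_{n+1})+\delta^3,&z_n<\pi/2,\\-\delta f'(z_n)+\delta^3,&z_n\ge\pi/2,\end{cases}$$
and stop at the first $l$ with $z_l\ge\pi$. The map $z\mapsto z-\delta f'(z)$ is an increasing bijection fixing $0,\pi/2,\pi$. Hence the sequence is well defined and overshoots $\pi/2$ and $\pi$ by at most $\delta^3$. On $[0,\pi]$ the function $|f'|$ is comparable to the distance from these three points, so $l\le C\delta^{-1}\ln(1/\delta)\le n_0$.

On the ascent $I(z_{n+1},z_n)=\delta^5/4$, and (14) gives
$$R(z_n,z_{n+1})=(z_{n+1}-z_n)\big(\delta^2w'(z_{n+1})+O(\delta^3)\big).$$
On the descent $I(z_n,z_{n+1})=\delta^5/4$. Summing (13) over the ascent, where the terms $R$ form a Riemann sum of mesh $O(\delta)$, we obtain
$$\sum_{n<l}I(z_n,z_{n+1})=h(a)+O(\eta).\tag{16}$$

We now shift the means of the noises of $Y$, leaving the other noises unchanged. Under the new law $\mathrm Q$ we require that $Y(n)=z_n+y_n$, where $y_0=0$, $y_{n+1}=(1-\delta)y_n+\zeta_n'$, and the $\zeta_n'$ are independent $\mathcal N(0,\sigma^2\delta)$ variables. Then $y_n$ is centred Gaussian with variance at most $\sigma^2$. The required shift is
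$$m_n=\big[z_{n+1}-z_n+\delta f'(z_n)\big]+\delta\big(f''(z_n)-1\big)y_n+O(\delta y_n^2),$$
and the square bracket is $O(\delta)$. By (16), the relative entropy of $\mathrm Q$ with respect to $\mathrm P$ is
$$K=\sum_{n<l}\frac{\mathrm E_{\mathrm Q}m_n^2}{2\sigma^2\delta}=\beta\sum_{n<l}I(z_n,z_{n+1})+O(\delta l)\le\beta h(a)+C\gamma .$$

Let $E$ be the event in (b). Under $\mathrm Q$ the other four pixels are still controlled pixels. By Lemma 1(b) and (10),
$$\mathrm Q(E^c)\le\mathrm Q(|y_l|>\sqrt\eta/2)+4le^{-\beta/2}\le2e^{-\gamma/16}+4le^{-\beta/2}\le1/\beta .$$
The entropy inequality $\mathrm Q(E)\ln(1/\mathrm P(E))\le K+\ln2$ completes the proof. $\square$

## 6 The majority rule on long time blocks

A pixel in $W^+$ whose eastern or northern neighbour is also in $W^+$ faces a barrier of at least $h(0)$. A pixel in $W^-$ with both these neighbours in $W^+$ faces the lower barrier $h(2\varepsilon)$. We choose a time scale between the two escape times. Put
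$$d=\tfrac12\big(D(2\varepsilon)-D(0)\big)>0,\qquad h_*=\tfrac12\big(h(0)+h(2\varepsilon)\big),\qquad N_*=\lceil e^{\beta h_*}\rceil\le e^\beta .$$
Then
$$\beta\big(h(0)-h_*\big)=\beta\big(h_*-h(2\varepsilon)\big)=d\gamma/\kappa.\tag{17}$$

Consider a block of times $0,\dots,N$ with $N_*\le N\le2N_*$. We call the site $i$ *faulty* in this block if one of the following events occurs.

(F1) $V(X_i(N))>\eta/4$.

(F2) There are $n<n'\le N$ with $X_i(n)\in A^+$ and $X_i(n')\notin W^+$, although one of the pixels $i+e_1$, $i+e_2$ is in $W^+$ at all times $0,\dots,n'-1$.

(F3) Both pixels $i+e_1$, $i+e_2$ stay in $W^+$ throughout the block, and $X_i$ never visits $A^+$.

The *cross* of $i$ consists of $i$ and its four neighbours. We regard it as a controlled system in which the centre obeys (7) and the neighbours are arbitrary controlled pixels. The true dynamics is a special case.

**Lemma 4.** *For every initial state of the cross and every control, its centre is faulty with probability at most $e^{-\gamma/8}$.*

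*Proof.* By Lemma 1(a), the probability of (F1) is at most $Ce^{-3\gamma/16}$.

To treat (F2), we first discard four events.

1) One of the $5N$ noise variables exceeds $1/10$ in absolute value. This has probability at most $10Ne^{-\beta/(400\delta)}$. Outside this event all steps are shorter than $1/5$.

2) The centre is in $M$ at $n_0+1$ consecutive times. By Lemma 1(c), this has probability at most $Ne^{-2\beta}$.

3) The centre is in $A^+$ at some time $n\le n_0$, and reaches $\{V\ge3/4\}$ within the next $n_0+1$ steps. By Lemma 1(b), this has probability at most $(n_0+1)^2e^{-\beta/2}$.

4) The centre and one of its neighbours visit $\{V\ge3/4\}$ at times in $[n_0,N]$ that differ by at most $n_0+1$. By Lemmas 1(a) and 2, this has probability at most $CNn_0e^{-9\beta/8}$.

Since $N\le2e^\beta$, their total probability is at most $e^{-c\beta}$.

Suppose that (F2) occurs and none of these events does. Take $n$ to be the last visit to $A^+$ before $n'$, and let $n''\le n'$ be the first time after $n$ at which $X_i\notin A^+\cup M$. Excluding 1) and 2) gives $V(X_i(n''))\ge3/4$ and $n''\le n+n_0+1$. Excluding 3) then gives $n>n_0$. Excluding 4) and 1) shows that each neighbour stays in one component of $\{V<3/4\}$ during $[n,n'']$.

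On this interval $J_i=0$, and $G_i$ is constant and equal to $0$ or $2$. Thus $X_i$ coincides with the chain (12), started at time $n$ with the same noise, where $a\in\{0,-2\varepsilon\}$ and $b=-\theta$. We sum the bound of Lemma 3(a) over $n$, $n''$ and $a$. By (10) and (17), the result is at most
$$2N(n_0+1)e^{-\beta h(0)+C\gamma}\le e^{-(d/\kappa-C')\gamma}.$$

To treat (F3), divide the block into $\lfloor N/(2n_0)\rfloor$ cycles of length $2n_0$. Whatever happened before a cycle, Lemma 1(a) shows that with probability at least $1/2$ all five pixels are in $\{V\le\eta\}$ at its midpoint. If the centre is then in $A^+$, or one of the pixels $i+e_1$, $i+e_2$ is in $A^-$, the event (F3) is ruled out.

Otherwise apply Lemma 3(b) to the chain (12) started from $X_i-\pi$ and driven by the noise of the centre, with $a=2\varepsilon$ and $b=\theta$. On the event of that lemma, either one of those two neighbours leaves $W^+$, or $X_i-\pi$ follows this chain and $X_i$ reaches $A^+$. In both cases (F3) is ruled out. Therefore
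$$\mathrm P(\mathrm{F3})\le\exp\Big\{-\tfrac12\Big\lfloor\frac N{2n_0}\Big\rfloor e^{-\beta h(2\varepsilon)-C\gamma}\Big\}\le\exp\big\{-e^{(d/\kappa-C')\gamma}\big\}.$$

We now fix $\kappa$ so that $d/\kappa\ge C'+1$. The probability of a fault is then at most $Ce^{-3\gamma/16}+e^{-c\beta}+2e^{-\gamma}\le e^{-\gamma/8}$. $\square$

## 7 Non-ergodicity of the approximation

We now prove Theorem 2. The map $X\mapsto X+\pi$, $\theta\mapsto-\theta$ preserves (2), so it suffices to consider $X(0)\equiv0$.

Each stage lasts at least $N_*$ iterations, and hence can be cut into blocks of the permitted lengths. Denote all the blocks by $[\tau_{k-1},\tau_k]$, $k\ge1$. In each block, $\eta$ and $A^\pm$ are defined by the parameters of that block. Let $\gamma_*$ be the infimum of $\gamma$ over the stages, and put $p_0=e^{-\gamma_*/8}$.

Call a point $v=(i,k)$ *bad* if $X_i\notin W^+$ at some time of block $k$, and let $t(v)$ be the first such time. A bad point is a *source* if $i$ is faulty in block $k$ or in block $k-1$. For any $s$ given points,
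$$\mathrm P(\text{all of them are sources})\le2^sp_0^{s/26}.\tag{18}$$
Indeed, there are at most $2^s$ ways to assign a fault to each point, and each assignment involves at least $s/2$ distinct faults. A cross meets at most $12$ other crosses. So in each block we can retain at least $1/13$ of the assigned sites in such a way that their crosses are disjoint. Lemmas 2 and 4, applied block by block, give (18).

Let $\Lambda=\mathbb Z^2$. To each bad point $v=(i,k)$ that is not a source we assign three bad *parents* $P_1v,P_2v,P_3v$, not necessarily distinct. Sources have no parents. For $k\ge2$ there is no fault (F1) at $i$ in block $k-1$, and $\eta$ decreases by a factor of at most $4$ between blocks. Hence $X_i(\tau_{k-1})\in A^+\cup A^-$. This also holds for $k=1$.

*Case 1: $X_i(\tau_{k-1})\in A^+$.* Since (F2) does not occur, both $(i+e_1,k)$ and $(i+e_2,k)$ are bad, with values of $t$ smaller than $t(v)$. Put
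$$P_1v=(i+e_2,k),\qquad P_2v=P_3v=(i+e_1,k).$$

*Case 2: $X_i(\tau_{k-1})\in A^-$.* Then $k\ge2$ and $(i,k-1)$ is bad. One of $(i+e_1,k-1)$, $(i+e_2,k-1)$ is also bad, since otherwise (F2) or (F3) would occur in block $k-1$. Take that point as $P_3v$, and put $P_1v=P_2v=(i,k-1)$.

Passing to a parent decreases $(k,t(v))$ lexicographically. So the parent relation has no cycles, and every point has finitely many ancestors. Consider the linear forms
$$\ell_1=-4i_1+i_2-k,\qquad\ell_2=i_1-4i_2-k,\qquad\ell_3=3i_1+3i_2+2k .$$
Inspection of the two cases shows that, for all $a,b\in\{1,2,3\}$,
$$\ell_1+\ell_2+\ell_3=0,\qquad\ell_a(P_av)\ge\ell_a(v)+1,\qquad\ell_a(P_bv)\ge\ell_a(v)-4.\tag{19}$$
Join each point to its parents by edges, and let $s(T)$ be the number of sources in a set $T$. The next lemma is the form of Toom's argument [12, 16, 17] that we need.

**Lemma 5.** *Let $B$ be a finite connected set of bad points that contains the parents of its points. Any $v_1,v_2,v_3\in B$ lie in a connected set $T\subset B$ with*
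$$|T|+\sum_a\ell_a(v_a)\le14\,s(T)-13 .$$

*Proof.* We use induction on $|B|$. If $B$ is a single point, that point is a source and the inequality holds. Otherwise choose $v\in B$ which is not a parent of any point of $B$. By connectedness $v$ has parents. Each component of $B\setminus\{v\}$ satisfies the hypothesis and contains a parent of $v$.

Put $v_a'=P_av$ if $v_a=v$, and $v_a'=v_a$ otherwise. By (19), each replacement increases $\sum_a\ell_a(v_a)$ by at least $1$. If all the $v_a'$ lie in one component, take the set given by the induction hypothesis, and add $v$ if a replacement was made.

Otherwise the $v_a'$ occupy $r\in\{2,3\}$ components $B_j$. Choose a parent $w_j\in B_j$ of $v$. Apply the induction hypothesis in $B_j$ to the triple whose $a$-th point is $v_a'$ if $v_a'\in B_j$, and $w_j$ otherwise. This gives a set $T_j\ni w_j$. By (19), the values of the forms on these $r$ triples add up to at least $\sum_a\ell_a(v_a)-12(r-1)$. The set $T=\{v\}\cup\bigcup_jT_j$ is connected, and
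$$|T|+\sum_a\ell_a(v_a)\le1+14s(T)-13r+12(r-1)\le14s(T)-13.\qquad\square$$

Apply the lemma to a bad point $v$ together with its ancestors, taking $v_1=v_2=v_3=v$. We obtain a connected set $T\ni v$ with $s(T)\ge|T|/14$.

All possible edges belong to a fixed graph of degree $10$ on $\mathbb Z^3$. This graph has at most $100^m$ connected sets of size $m$ containing $v$, and each has $2^m$ subsets. By (18),
$$\mathrm P(v\text{ is bad})\le\sum_{m\ge1}\big(400\,p_0^{1/364}\big)^m\le e^{-\gamma_*/4000}\le1/10\tag{20}$$
when $\delta_0$ is small. This proves (9) with $c_0=\kappa/2000$.

On the torus, extend the trajectory periodically to $\mathbb Z^2$ and construct $T$ in the same way. Connected sets with at most $L$ points project injectively to the torus, so (18) applies to them. Their contribution is bounded by (20).

Suppose that $|T|>L$, and put $j=\lfloor(L-1)/3\rfloor\ge L/6$. A spanning tree of $T$ splits into edge-disjoint subtrees, each with between $j$ and $3j$ edges. To see this, root the tree and take a lowest vertex with at least $j$ edges below it. Remove branches at that vertex until between $j$ and $2j$ edges have been removed, and repeat while more than $3j$ edges remain.

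There are at most $|T|/j$ subtrees, so one of them contains at least $j/14$ sources. It has at most $L$ points. If $v$ corresponds to the first block containing the time $n\ge1$, this subtree lies in the first $n$ blocks. By (18), the probability that such a subtree exists is at most
$$nL^2\sum_{m\le L}400^m\,p_0^{j/364}\le nL^2e^{-L}$$
when $\delta_0$ is small. Theorem 2 is proved. $\square$

**Remark.** The barriers in Lemma 3 differ by an amount of order $\delta^2$, which is to be compared with the temperature $\sigma^2/2$. This is the origin of the ratio $\delta/\sigma$ in (8). The logarithm in (8) serves to absorb polynomial factors. We do not prove that the scheme is ergodic when $\delta$ is much smaller than $\sigma$. We also leave open whether the same phenomenon occurs for the edge-preserving energy or for the Taylor schemes of [2].

## References

[1] *Geman S., Geman D.* Stochastic Relaxation, Gibbs Distributions, and the Bayesian Restoration of Images // IEEE Trans. Pattern Anal. Machine Intelligence. 1984. V. 6. P. 721-741.

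[2] *Descombes X., Zhizhina E.* Gibbs Fields Approaches in Image Processing Problems.

[3] *Chiang T.-S., Hwang C.-R., Sheu S.-J.* Diffusion for Global Optimization in $\mathbb R^n$ // SIAM J. Control Optim. 1987. V. 25. P. 737-753.

[4] *Gelfand S.B., Mitter S.K.* Recursive Stochastic Algorithms for Global Optimization in $\mathbb R^d$ // SIAM J. Control Optim. 1991. V. 29. P. 999-1018.

[5] *Tang W., Zhou X.Y.* Simulated Annealing from Continuum to Discretization: a Convergence Analysis via the Eyring–Kramers Law. arXiv:2102.02339.

[6] *Roberts G.O., Tweedie R.L.* Exponential Convergence of Langevin Distributions and Their Discrete Approximations // Bernoulli. 1996. V. 2. P. 341-363.

[7] *Mattingly J.C., Stuart A.M., Higham D.J.* Ergodicity for SDEs and Approximations: Locally Lipschitz Vector Fields and Degenerate Noise // Stochastic Process. Appl. 2002. V. 101. P. 185-232.

[8] *Chen Y., Cheng X., Niles-Weed J., Weare J.* Convergence of Unadjusted Langevin in High Dimensions: Delocalization of Bias. arXiv:2408.13115.

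[9] *Lacker D., Zhou F.* A Hierarchical Entropy Method for the Delocalization of Bias in High-Dimensional Langevin Monte Carlo. arXiv:2509.08619.

[10] *Kifer Y.* A Discrete-Time Version of the Wentzell–Freidlin Theory // Ann. Probab. 1990. V. 18. P. 1676-1692.

[11] *Azizian W., Iutzeler F., Malick J., Mertikopoulos P.* What Is the Long-Run Distribution of Stochastic Gradient Descent? A Large Deviations Analysis. arXiv:2406.09241.

[12] *Toom A.L.* Stable and Attractive Trajectories in Multicomponent Systems // Multicomponent Random Systems. NY: Dekker, 1980. P. 549-575.

[13] *Bennett C.H., Grinstein G.* Role of Irreversibility in Stabilizing Complex and Nonergodic Behavior in Locally Interacting Discrete Systems // Phys. Rev. Lett. 1985. V. 55. P. 657-660.

[14] *Gray L.F.* Toom's Stability Theorem in Continuous Time // Perplexing Problems in Probability. Boston: Birkhäuser, 1999. P. 331-353.

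[15] *Zhuang Q., Machado F., Yao N.Y., Zaletel M.P.* An Absolutely Stable Open Time Crystal. arXiv:2110.00585.

[16] *Berman P., Simon J.* Investigations of Fault-Tolerant Networks of Computers // Proc. 20th ACM Symposium on Theory of Computing. 1988. P. 66-77.

[17] *Gács P.* A New Version of Toom's Proof. Technical report, Boston University, 1995.

[18] *Dobrushin R.L.* Prescribing a System of Random Variables by Conditional Distributions // Theory Probab. Appl. 1970. V. 15. P. 458-486.

[19] *Hairer M., Mattingly J.C.* Yet Another Look at Harris' Ergodic Theorem for Markov Chains // Seminar on Stochastic Analysis, Random Fields and Applications VI. Basel: Birkhäuser, 2011. P. 109-117.

[20] *Dobrushin R.L., Shlosman S.B.* Completely Analytical Interactions: Constructive Description // J. Stat. Phys. 1987. V. 46. P. 983-1014.

[21] *Stroock D.W., Zegarliński B.* The Equivalence of the Logarithmic Sobolev Inequality and the Dobrushin–Shlosman Mixing Condition // Comm. Math. Phys. 1992. V. 144. P. 303-323.
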